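\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\Lang}[1]{\mathcal{L}_{#1}}
\newcommand{\nm}{\mathrel{|\mkern-3mu{\sim}}}
\newcommand{\winf}[1]{\nm^{\mathsf{w}}_{#1}}
\newcommand{\word}[1]{<^{\mathsf{w}}_{#1}}
\newcommand{\splitcup}{\cup_{\Sigma_1,\Sigma_2}}
\newcommand{\wt}{\mathrm{wt}}

\title{An Additive Proof that System W Satisfies Syntax Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Haldimann and Beierle
that system~W satisfies syntax splitting. The setting is theirs: consistent
conditional belief bases over a finite propositional signature. Syntax splitting
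consists of two postulates, relevance and independence, which were originally
verified through four implications about a partial order on worlds. We show that
a system~W inference holds exactly if a numerical margin is positive. When the
belief base splits, the margin of a query about one part is a sum of two terms,
and the term from the other part is zero. This one identity gives both
directions of both postulates. The proof is self-contained and does not use the
transitivity of the order on worlds.
\end{abstract}

\section{Introduction}

A conditional belief base is a finite set of rules that admit exceptions, and an
inductive inference operator determines what follows from such a base. System~Z
\citep{Pearl90} does so by sorting the rules into ranks and judging a world by
the highest rank at which it violates a rule. System~W \citep{KB22} refines this
by comparing, rank by rank, the sets of violated rules.

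One expects of such an operator that unrelated topics do not interfere.
\citet{Parikh99} formulated this requirement for belief revision.
\citet{KBB20} transferred it to inductive inference as \emph{syntax splitting},
the conjunction of \emph{relevance} and \emph{independence}, and proved that it
holds for c-inference and fails for system~Z. It was established for system~W by
\citet{HB22} and for lexicographic inference by \citet{HKM22}. Later,
\citet{HKMHB23} showed that both operators satisfy the more general property of
conditional syntax splitting, where the parts of the base may share variables.

For a ranking function on worlds that is the sum of one function for each part
of the signature, syntax splitting comes down to cancelling a summand. This idea
underlies the treatment of c-representations by \citet{KBB20}. It does not apply
directly to system~W, whose order on worlds is in general not induced by any
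ranking function. \citet{HB22} therefore argue with the partial order itself.
They state four lemmas and then prove four implications, three of which require
the construction of a minimal world and an argument by contradiction.

In this paper, we show that the cancellation argument becomes available if
numbers are assigned to \emph{pairs} of worlds. The theorem of Haldimann and
Beierle then follows from a single identity for all consistent belief bases,
which are the bases for which their operator is defined. Representing a
preference by the sign of a sum of two-argument functions is an idea from
nontransitive additive conjoint measurement \citep{Fishburn91,BP02}, and
encoding priorities by powers of a large number is folklore. Our contribution is
such a representation for system~W and the resulting proof; we are not aware of
an earlier occurrence of either.

Sec.~\ref{sec:logic} fixes the notation, and Secs.~\ref{sec:split}
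and~\ref{sec:w} recall the postulates and system~W. The entire proof is in
Sec.~\ref{sec:proof}. Sec.~\ref{sec:concl} compares it with the original one and
names further work.

\section{Conditionals and Inductive Inference}
\label{sec:logic}

Let $\Sigma$ be a finite set of propositional variables and $\Lang{\Sigma}$ the
propositional language over $\Sigma$, including the constant $\top$. We write
$AB$ for $A\wedge B$ and $\ol{A}$ for $\neg A$. A \emph{world} is a truth
assignment to $\Sigma$, and a formula is \emph{consistent} if some world
satisfies it. If $\Sigma$ is the disjoint union of $\Sigma_1$ and $\Sigma_2$,
every world is uniquely composed of assignments $x$ to $\Sigma_1$ and $y$ to
$\Sigma_2$; we write it as $x\cdot y$.

A \emph{conditional} $(B|A)$ with $A,B\in\Lang{\Sigma}$ expresses that $B$
normally holds when $A$ does. A world $\omega$ \emph{verifies} it if
$\omega\models AB$ and \emph{falsifies} it if $\omega\models A\ol{B}$. A
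\emph{belief base} is a finite set of conditionals. An \emph{inductive inference
operator} \citep{KBB20} assigns to a belief base $\Delta$ a relation
$\nm_\Delta$ on formulas such that $A\nm_\Delta B$ for all $(B|A)\in\Delta$, and
$A\nm_\emptyset B$ only if $A\models B$.

\section{Postulates for Syntax Splitting}
\label{sec:split}

We first recall what it means for a belief base to split.

\begin{definition}[syntax splitting \citep{KBB20}]
We write $\Delta=\Delta_1\splitcup\Delta_2$ if $\Sigma$ is the disjoint union of
$\Sigma_1$ and $\Sigma_2$, the base $\Delta$ is the disjoint union of $\Delta_1$
and $\Delta_2$, and only variables from $\Sigma_i$ occur in $\Delta_i$ for
$i=1,2$.
\end{definition}

The following postulates are due to \citet{KBB20}. They range over all
$\Delta=\Delta_1\splitcup\Delta_2$ in the domain of the operator, both choices
of $i,j$ with $\{i,j\}=\{1,2\}$, and all $A,B\in\Lang{\Sigma_i}$. Relevance
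allows us to discard the conditionals of the other part, and independence allows
us to discard a premise about the other part.

\begin{description}
\item[(Rel)] $A\nm_\Delta B$ iff $A\nm_{\Delta_i}B$.
\item[(Ind)] For every consistent $D\in\Lang{\Sigma_j}$, we have
  $A\nm_\Delta B$ iff $AD\nm_\Delta B$.
\item[(SynSplit)] Both (Rel) and (Ind) hold.
\end{description}

\section{System W}
\label{sec:w}

System~W starts from the same ranks of conditionals as system~Z.

\begin{definition}[tolerance partition, rank \citep{Pearl90}]
A set $\Gamma$ of conditionals \emph{tolerates} a conditional $r$ if some world
verifies $r$ and falsifies no member of $\Gamma$. Put $\Delta^{\geq0}=\Delta$
and, for $j\geq 0$,
\begin{align*}
\Delta^j&=\{r\in\Delta^{\geq j}\mid \Delta^{\geq j}\text{ tolerates }r\},\\
\Delta^{\geq j+1}&=\Delta^{\geq j}\setminus\Delta^j .
\end{align*}
The base $\Delta$ is \emph{consistent} if $\Delta^{\geq j}=\emptyset$ for
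some~$j$. Then the nonempty sets $\Delta^j$ form its \emph{tolerance partition},
and $r\in\Delta^j$ has the \emph{rank} $Z_\Delta(r)=j$.
\end{definition}

\begin{definition}[preferred structure, system W \citep{KB22}]
\label{def:w}
Let $\Delta$ be consistent. Let $\xi_\Delta(\omega)$ be the set of conditionals
in $\Delta$ that $\omega$ falsifies, and
$\xi^j_\Delta(\omega)=\xi_\Delta(\omega)\cap\Delta^j$. We write
$\omega\word{\Delta}\omega'$ if there is an $m$ with
\[
\xi^m_\Delta(\omega)\subsetneq\xi^m_\Delta(\omega')
\ \text{ and }\
\xi^j_\Delta(\omega)=\xi^j_\Delta(\omega')\text{ for all }j>m .
\]
System~W infers $B$ from $A$, written $A\winf{\Delta}B$, if for each
$\omega'\models A\ol{B}$ some $\omega\models AB$ satisfies
$\omega\word{\Delta}\omega'$.
\end{definition}

We omit the subscript $\Delta$ of $\xi$ and of later functions when it is clear.
The next example shows why one number per world cannot describe
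$\word{\Delta}$.

\begin{example}
\label{ex:base}
We use a base from \citet[Example~2]{KBB20}. Its part
$\Delta_1=\{(\ol{v}|d)\}$ says that dark objects are normally not visible at
night, and its part $\Delta_2=\{(f|b),(b|p),(\ol{f}|p)\}$ is the usual
description of flying, birds, and penguins. In $\Delta=\Delta_1\cup\Delta_2$,
the conditionals $(\ol{v}|d)$ and $(f|b)$ have rank $0$, and the other two have
rank $1$. Consider the worlds
\begin{align*}
\omega_1&=b\,p\,f\,\ol{v}\,d, & \xi(\omega_1)&=\{(\ol{f}|p)\},\\
\omega_2&=b\,p\,f\,v\,d, & \xi(\omega_2)&=\{(\ol{f}|p),(\ol{v}|d)\},\\
\omega_3&=\ol{b}\,p\,\ol{f}\,\ol{v}\,d, & \xi(\omega_3)&=\{(b|p)\}.
\end{align*}
As $\omega_3$ is incomparable with both other worlds, a ranking function
inducing $\word{\Delta}$ would give all three the same value. But
$\omega_1\word{\Delta}\omega_2$.
\end{example}

\section{Syntax Splitting for System W}
\label{sec:proof}

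We need two lemmas. The first says that splitting a base leaves all ranks
unchanged. It is essentially the first item of Lemma~1 of \citet{HB22}, and we
supply a proof. As in that paper, $\Delta_1$ and $\Delta_2$ are regarded as
bases over~$\Sigma$.

\begin{lemma}
\label{lem:rank}
If $\Delta=\Delta_1\splitcup\Delta_2$ is consistent, then so is each $\Delta_i$,
and $Z_{\Delta_i}(r)=Z_\Delta(r)$ for all $r\in\Delta_i$.
\end{lemma}

\begin{proof}
We may assume $i=1$ and $\Delta\neq\emptyset$. Then $\Delta^0\neq\emptyset$, so
some world $x_0\cdot y_0$ falsifies nothing in $\Delta$. Let
$\Gamma\subseteq\Delta$ and $r\in\Delta_1$. If $x\cdot y$ verifies $r$ and
falsifies nothing in $\Gamma\cap\Delta_1$, then $x\cdot y_0$ verifies $r$ and
falsifies nothing in $\Gamma$. Hence $\Gamma$ and $\Gamma\cap\Delta_1$ tolerate
the same members of $\Delta_1$. Induction on $j$, with $\Gamma=\Delta^{\geq j}$,
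gives $\Delta_1^{\geq j}=\Delta^{\geq j}\cap\Delta_1$ for all $j$, and both
claims follow.
\end{proof}

Next, we measure how much better a world $\omega$ is than a world $\omega'$. A
conditional falsified only by $\omega'$ is a \emph{gain}, and one falsified only
by $\omega$ is a \emph{loss}. A loss will count $N$ times as much as a gain of
the same rank.

\begin{definition}[weight, score, margin]
Let $\Delta$ be consistent, and fix an integer $N>|\Delta|$. The \emph{weight}
of $S\subseteq\Delta$, the \emph{score} of $\omega$ against $\omega'$, and the
\emph{margin} of a formula $F$ over a formula $G$ are
\begin{align*}
\wt_\Delta(S)&=\textstyle\sum_{r\in S}N^{2Z_\Delta(r)},\\
s_\Delta(\omega,\omega')&=\wt_\Delta\bigl(\xi(\omega')\setminus\xi(\omega)\bigr)\\
  &\qquad-N\,\wt_\Delta\bigl(\xi(\omega)\setminus\xi(\omega')\bigr),\\
M_\Delta(F,G)&=\min_{\omega'\models G}\ \max_{\omega\models F}\
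  s_\Delta(\omega,\omega'),
\end{align*}
where $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. If $\Delta$ splits,
we use the same $N$ for $\Delta$, $\Delta_1$, and $\Delta_2$.
\end{definition}

The second lemma recovers system~W from the signs of these numbers.

\begin{lemma}
\label{lem:sign}
Let $\Delta$ be consistent. Then $\omega\word{\Delta}\omega'$ iff
$s_\Delta(\omega,\omega')>0$. Consequently,
\[
A\winf{\Delta}B\quad\text{iff}\quad M_\Delta(AB,A\ol{B})>0 .
\]
\end{lemma}

\begin{proof}
If $\xi(\omega)=\xi(\omega')$, both sides of the first equivalence are false.
Otherwise, let $m$ be the highest rank of a gain or a loss. By
Definition~\ref{def:w}, $\omega\word{\Delta}\omega'$ iff no loss has rank $m$.

If no loss has rank $m$, then some gain adds $N^{2m}$ to the score, while fewer
than $N$ losses subtract at most $N^{2m-1}$ each. So the score is positive. If
some loss has rank $m$, it subtracts $N^{2m+1}$, while fewer than $N$ gains add
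at most $N^{2m}$ each. So the score is negative.

Finally, $M_\Delta(AB,A\ol{B})>0$ says that for each $\omega'\models A\ol{B}$
some $\omega\models AB$ has $s_\Delta(\omega,\omega')>0$.
\end{proof}

We can now prove the identity behind both postulates.

\begin{proposition}
\label{prop:margin}
Let $\Delta=\Delta_1\splitcup\Delta_2$ be consistent, let
$F,G\in\Lang{\Sigma_1}$, and let $D\in\Lang{\Sigma_2}$ be consistent. Then
\[
M_\Delta(FD,GD)=M_{\Delta_1}(F,G).
\]
\end{proposition}

\begin{proof}
The functions $\xi_{\Delta_i}$ and $s_{\Delta_i}$ depend only on the variables
in $\Sigma_i$, so we may apply them to assignments to $\Sigma_i$. By
Lemma~\ref{lem:rank}, each conditional has the same weight in $\Delta$ as in its
own part. Therefore
\[
s_\Delta(x\cdot y,\,x'\cdot y')=s_{\Delta_1}(x,x')+s_{\Delta_2}(y,y').
\]
The models of $FD$ are the worlds $x\cdot y$ with $x\models F$ and $y\models D$,
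and likewise for $GD$. Thus the two summands are maximized, and then minimized,
independently:
\begin{equation}
\label{eq:sum}
M_\Delta(FD,GD)=M_{\Delta_1}(F,G)+M_{\Delta_2}(D,D).
\end{equation}
The last term is finite because $D$ is consistent, so \eqref{eq:sum} also holds
if $F$ or $G$ has no model.

It remains to see that $M_{\Delta_2}(D,D)=0$. It is at least $0$, since
$s_{\Delta_2}(y',y')=0$ for every $y'$. It is at most $0$, since for a model
$y'$ of $D$ with the least value of $\wt(\xi_{\Delta_2}(y'))$ and every
$y\models D$ we have
\[
s_{\Delta_2}(y,y')\leq
\wt\bigl(\xi_{\Delta_2}(y')\bigr)-\wt\bigl(\xi_{\Delta_2}(y)\bigr)\leq0 .
\]
Here the first inequality comes from replacing the factor $N$ in front of the
losses by $1$.
\end{proof}

Taking signs gives the theorem of \citet{HB22}.

\begin{proposition}
\label{prop:main}
System~W satisfies (SynSplit) on all consistent belief bases.
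\end{proposition}

\begin{proof}
Let $\Delta=\Delta_1\splitcup\Delta_2$ be consistent. By symmetry, it suffices
to consider $A,B\in\Lang{\Sigma_1}$ and a consistent $D\in\Lang{\Sigma_2}$.
Lemma~\ref{lem:sign} and Proposition~\ref{prop:margin}, with $F=AB$ and
$G=A\ol{B}$, yield
\[
AD\winf{\Delta}B\quad\text{iff}\quad A\winf{\Delta_1}B .
\]
For $D=\top$, this is (Rel). As the right-hand side does not depend on $D$, the
left-hand side has the same truth value for $D$ as for $\top$, which is (Ind).
\end{proof}

\begin{example}
In Example~\ref{ex:base}, take $N=10$. At ranks $0$ and $1$, a gain adds $1$ and
$100$, and a loss subtracts $10$ and $1000$, respectively. So
$s(\omega_1,\omega_2)=1$, whereas the incomparable worlds $\omega_1$ and
$\omega_3$ each score $-900$ against the other. Proposition~\ref{prop:margin}
gives $M_\Delta(d\ol{v}p,dvp)=M_{\Delta_1}(d\ol{v},dv)=1$, and hence
$dp\winf{\Delta}\ol{v}$.
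\end{example}

\section{Conclusions and Further Work}
\label{sec:concl}

We derived syntax splitting for system~W on consistent belief bases from two
facts: margins add over the parts of a splitting, and a consistent formula has
margin zero over itself. Of the four lemmas of \citet{HB22}, only the invariance
of ranks is kept. The three lemmas on $\word{\Delta}$, $\word{\Delta_1}$, and
$\word{\Delta_2}$ give way to Lemma~\ref{lem:sign}, which does not mention
splittings, and the four implications give way to equation~\eqref{eq:sum}. In
place of three constructions of a minimal world in a partial order, we take the
least of finitely many integers once, so transitivity of $\word{\Delta}$ is
never needed.

We have not treated conditional syntax splitting \citep{HKMHB23} or the
extension of system~W to bases that make some worlds infeasible \citep{HBKM23}.
Both are natural next applications of margins.

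\end{document}
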